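# The Optimal Hölder Exponent of the Iterated Generalized Proximal Mapping on $L^p$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The generalized proximal mapping $\mathrm{Prox}^f_\varphi=(\nabla f+\partial\varphi)^{-1}$ of a totally convex Legendre function $f$ is stable, under mild conditions, with respect to the convex function $\varphi$. How much of this stability survives $k$ steps of the proximal point method, and can more be retained by a good choice of $f$? We answer these questions on infinite-dimensional $L^p$ spaces, $1<p<\infty$, $p\ne2$. Let $r=\max\{p,2\}$ and $\theta=\min\{p'/2,2/p'\}<1$. For every Legendre function $f$, changing a suitable $\varphi$ by at most $\varepsilon$ in the uniform norm moves the $k$-th iterate by at least $c_k\varepsilon^{\theta^{k-1}/r}$. This order is exact for bounded data and $f=\frac1s\|\cdot\|^s$ with $s$ between $2$ and $p$. For these functions, $c_k$ can be taken polynomially small in $k$ with unit step sizes, and independent of $k$ with geometrically increasing ones. In the latter case an error $\varepsilon$ can reach a fixed size in $\log\log(1/\varepsilon)/\log(1/\theta)+O(1)$ steps, and no sooner.

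2020 *Mathematics Subject Classification.* Primary: 49K40, 90C48; Secondary: 46B07, 47H05, 52A41.

*Key words and phrases.* Cotype, Hölder stability, Legendre function, Mosco stability, Proximal point method.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $f:X\to(-\infty,+\infty]$ is a Legendre function in the sense of [4]. We write $p'$ for the exponent conjugate to $p$, and $B(y,\rho)$ for a closed ball.

**1.1 Some facts about Legendre functions.** We need the following properties.

(L1) The functions $f$ and $f^*$ are Gâteaux differentiable and strictly convex on the interiors of their domains. The mapping $\nabla f$ is a bijection between these interiors, with inverse $\nabla f^*$ (see [4]).

(L2) Both gradients are locally bounded and norm to weak continuous (see [15]).

(L3) Each of $f$ and $f^*$ is Fréchet differentiable on a dense subset of the interior of its domain, since reflexive spaces are Asplund spaces (see [15]).

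Put
$$W^f(\xi,x)=f(x)-\langle\xi,x\rangle+f^*(\xi),\qquad E(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle,$$
and let $\nu_f(x,t)=\inf\{W^f(\nabla f(x),y):\|y-x\|=t\}$ be the modulus of total convexity.

(L4) If $f^*$ is Fréchet differentiable at $\xi=\nabla f(x)$, then $\nu_f(x,t)>0$ for all $t>0$. The same holds with $f$ and $f^*$ interchanged.

This well-known fact follows from $W^f(\xi,x+u)\ge\langle v,u\rangle-W^f(\xi+v,x)$, where the last term is $o(\|v\|_*)$.

**1.2 The modulus of stability of the proximal point method.** Let $\varphi:X\to\mathbb R$ be continuous, convex and bounded from below, and let $\xi\in\operatorname{int}\operatorname{dom}f^*$. The function $\varphi+W^f(\xi,\cdot)$ has a unique minimizer $\mathrm{Prox}^f_\varphi(\xi)$. It is the only $x\in\operatorname{int}\operatorname{dom}f$ with $\xi-\nabla f(x)\in\partial\varphi(x)$ (see [5], [8]). The proximal point method [9], [10], with starting vector $\xi_0$ and step sizes $\lambda_j>0$, is
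$$x_j=\mathrm{Prox}^f_{\lambda_j\varphi}(\xi_{j-1}),\qquad\xi_j=\nabla f(x_j).\tag{1.1}$$
Equivalently,
$$\xi_{j-1}-\xi_j\in\lambda_j\partial\varphi(x_j).\tag{1.2}$$

Fix a nonempty open set $V\subseteq\operatorname{int}\operatorname{dom}f^*$. Two continuous convex functions $\varphi^+,\varphi^-:X\to\mathbb R$ form an *$\varepsilon$-pair* if $|\varphi^+-\varphi^-|\le\varepsilon$ on $X$ and they have a common minimizer in $\nabla f^*(V)$. Run (1.1) for both functions, from the same $\xi_0\in V$ and with the same step sizes, and denote the iterates by $x_j^\pm$. We define
$$\omega_k(\varepsilon)=\sup\|x_k^+-x_k^-\|,\tag{1.3}$$
the supremum being over all $\varepsilon$-pairs and all $\xi_0\in V$, with $\lambda_j=1$. We write $\Omega_k(\varepsilon)$ for the same supremum when arbitrary $\lambda_j\in(0,1]$ are allowed. Thus $\omega_k\le\Omega_k$. These are worst-case quantities, and our examples depend on $k$ and $\varepsilon$.

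**1.3 From Mosco stability to stability of algorithms.** Butnariu, Resmerita and Sabach [8], continuing [7], gave conditions under which $\mathrm{Prox}^f_{\varphi_n}(\xi_n)$ converges to $\mathrm{Prox}^f_\varphi(\xi)$ when $\xi_n\to\xi$ and $\varphi_n\to\varphi$ in the sense of Mosco. The convergence is strong when $f$ is totally convex. They asked for an extension to monotone operators, with the aim of analyzing algorithms like (1.1) under data perturbations. That extension is not the main obstacle (see Remark 2 below). We show that the obstacle lies in passing from one step to several. It appears already for uniformly small perturbations, which are much more restrictive than Mosco perturbations.

For a single step, quantitative estimates are known in Hilbert spaces [2] and in uniformly convex spaces [1], [3], [12]. For $f=\frac12\|\cdot\|^2$ on a Hilbert space, iteration costs little: $\Omega_k(\varepsilon)\le2\sqrt{k\varepsilon}$, by (3.4) below. In other spaces, composing one-step Hölder estimates loses part of the exponent at every step. One may hope that this loss is an artifact of the proof, or that another Legendre function avoids it.

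Theorem 1 rules out both possibilities whenever $X$ or $X^*$ contains the spaces $\ell_q^n$ uniformly for some $q>2$. On infinite-dimensional $L^p$, $p\ne2$, its bounds are attained by powers of the norm (Corollary 1). For example, the best exponent of $\omega_k$ over all Legendre functions on $L^{4/3}$ is exactly $2^{-k}$.

The closest lower bound known to us is due to Vansover-Hager, Schliserman, Schlisselberg and Koren [18]. They show that explicit mirror descent can amplify an initial error exponentially in the number of steps, already for a specially constructed smooth and strongly convex regularizer on $\mathbb R^3$. Our results concern the implicit method and nonsmooth objectives. The lower bound on the exponent applies to every Legendre function on the spaces just described. For the powers of the $L^p$ norm considered below, the amplification is doubly exponential and is matched by an upper bound. The case $k=1$ reflects the known restrictions that a space imposes on its uniformly convex functions [6]; the new content is the case $k\ge2$.

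The proof borrows several standard devices: averaging over a discrete cube as in [11], partial inversion of a monotone operator [16], and interpolation by maxima of affine functions (see [17]). As in [18], one direction serves as a clock.

**1.4 An open problem.** Our estimates are uniform in $k$ only under a local power-type condition (H) on $f$, and we do not know whether it can be dropped. With unit step sizes they lose a power of $k$, and some such loss is necessary (Remark 1). We do not know how many unit steps are needed to produce a deviation of fixed size.

## 2. An instability theorem for the iterated proximal mapping

A Banach space *contains $\ell_q^n$ uniformly* if, for every $n$, it has vectors $e_1,\dots,e_n$ with
$$\tfrac12\|a\|_q\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_q,\qquad\forall a\in\mathbb R^n.\tag{2.1}$$
The second part of the theorem uses the following condition.

(H) There are a nonempty open set $U\subseteq\operatorname{int}\operatorname{dom}f$, whose image $\nabla f(U)$ is an open subset of $V$, and constants $\kappa\in(0,1]$ and $b\ge2$, such that
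$$E(x,y)\ge\kappa\max\{\|x-y\|,\|\nabla f(x)-\nabla f(y)\|_*\}^b,\qquad\forall x,y\in U.$$

**Theorem 1.** *Let $2\le q\le\infty$. Assume one of the following, with the convention $0^0=1$:*

*(P) $X$ contains $\ell_q^n$ uniformly, $\theta=q'/2$ and $\alpha_k=\theta^{k-1}/q$;*

*(D) $X^*$ contains $\ell_q^n$ uniformly, $\theta=2/q$ and $\alpha_k=\theta^{k-1}/2$.*

*Then the following hold for every Legendre function $f$ on $X$ and every nonempty open $V\subseteq\operatorname{int}\operatorname{dom}f^*$.*

*(i) For each $k\ge1$ there is $c_k>0$ such that*
$$\omega_k(\varepsilon)\ge c_k\,\varepsilon^{\alpha_k},\qquad\forall\varepsilon\in(0,1].\tag{2.2}$$

*(ii) If $q>2$ and (H) holds, then there are $c,C>0$ such that, for all $k\ge1$ and $\varepsilon\in(0,1]$,*
$$\omega_k(\varepsilon)\ge(k+1)^{-C}\varepsilon^{\alpha_k}\qquad\text{and}\qquad\Omega_k(\varepsilon)\ge c\,\varepsilon^{\alpha_k}.\tag{2.3}$$

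*These bounds are realized by maxima of $2k+1$ continuous affine functions. The last one is realized with $\lambda_j=4^{j-k}$.*

**Proof.** Let $(Y,g)=(X,f)$ in case (P) and $(Y,g)=(X^*,f^*)$ in case (D). For $\eta\in(0,1]$, call a ball $B\subseteq\operatorname{int}\operatorname{dom}g$ *$\eta$-flexible* if, for every unit vector $w\in Y$ and every $\sigma\in(0,\eta]$, there are $y^+,y^-\in B$ with
$$\langle\nabla g(y^+)-\nabla g(y^-),w\rangle=\sigma,\tag{2.4}$$
$$\langle\nabla g(y^+)-\nabla g(y^-),y^+-y^-\rangle\le\sigma^2/\eta,\tag{2.5}$$
$$\|y^+-y^-\|\ge\eta\,\sigma^{2/q}.\tag{2.6}$$
The geometry of the space enters only through the following fact.

**Claim 1:** *Let $\rho\le1/2$ and $L\ge2$. Suppose that $B(\bar y,\rho)\subseteq\operatorname{int}\operatorname{dom}g$, that $\|\nabla g(y)-\nabla g(\bar y)\|\le L$ on this ball, and that $\nu:=\nu_g(\bar y,\rho/2)>0$. Then the ball is $\eta$-flexible with $\eta=\nu/(8L^2)$.*

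After translating and subtracting an affine function, we may assume that $\bar y=0$, $g(0)=0$ and $\nabla g(0)=0$. Then $g$ is $L$-Lipschitz on the ball, so $\nu\le L\rho/2$. Consequently $\eta\le\min\{1,\nu/\rho\}$ and $d:=\nu/(4L)\le\rho/8$.

Fix $w$ and $\sigma$. If $\|y\|\le d$, then
$$g(y\pm\tfrac\rho2w)-g(y)\ge\nu-2Ld=\nu/2.$$
By convexity, the continuous function $t\mapsto\langle\nabla g(y+tw),w\rangle$ therefore takes every value of $[-\nu/\rho,\nu/\rho]$ on the interval $[-\rho/2,\rho/2]$.

Put
$$u=\rho\sigma/\nu\in(0,1],\qquad m=\lfloor2/u\rfloor\ge1/u,\qquad n=\lceil1/u^2\rceil\le2/u^2.$$
Choose $n+1$ vectors of $Y$ as in (2.1). At most one of them is at distance less than $1/4$ from the line $\mathbb Rw$. Indeed, if $\|e_i-aw\|<1/4$ and $\|e_j-a'w\|<1/4$ with $i\neq j$ and $|a'|\le|a|$, then $a\ne0$ and $\|e_j-(a'/a)e_i\|<1/2$, contrary to (2.1). We keep $n$ vectors $e_1,\dots,e_n$ whose distance from that line is at least $1/4$.

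For $\gamma\in\{-1,1\}^n$ let $y_\gamma=d\,n^{-1/q}\sum_i\gamma_ie_i$, so that $\|y_\gamma\|\le d$. For $0\le l\le m$ choose $t(\gamma,l)\in[-\rho/2,\rho/2]$ such that
$$P(\gamma,l):=y_\gamma+t(\gamma,l)w\in B(0,\rho)\qquad\text{and}\qquad Q(\gamma,l):=\nabla g(P(\gamma,l))$$
satisfy $\langle Q(\gamma,l),w\rangle=l\sigma-\nu/\rho$. Let $\gamma^i$ be $\gamma$ with the $i$-th sign reversed. Consider the pairs
$$y^+=P(\gamma,l),\qquad y^-=P(\gamma^i,l-1),\qquad1\le i\le n,\quad1\le l\le m.$$
Each satisfies (2.4). Each also satisfies (2.6), because $y^+-y^-\in2dn^{-1/q}\gamma_ie_i+\mathbb Rw$ and $u\ge2\sigma/L$, whence
$$\|y^+-y^-\|\ge\frac d2n^{-1/q}\ge\frac\nu{8L}\Big(\frac2{L^2}\Big)^{1/q}\sigma^{2/q}\ge\eta\,\sigma^{2/q}.$$

The left-hand side of (2.5) equals
$$2dn^{-1/q}\gamma_i\langle Q(\gamma,l)-Q(\gamma^i,l-1),e_i\rangle+\sigma\big[t(\gamma,l)-t(\gamma^i,l-1)\big].$$
We average over $\gamma$, $i$ and $l$, changing the variable $\gamma$ to $\gamma^i$ in the two terms that contain $\gamma^i$. The sum over $i$ reassembles $y_\gamma$, and the second sum telescopes in $l$. The average is thus
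$$\frac2n\,\mathbb E_{\gamma,l}\langle Q(\gamma,l)+Q(\gamma,l-1),y_\gamma\rangle+\frac\sigma m\,\mathbb E_\gamma\big[t(\gamma,m)-t(\gamma,0)\big].$$
It is at most
$$\frac{4Ld}n+\frac{\sigma\rho}m\le2\nu u^2=\frac{2\rho^2\sigma^2}\nu\le\frac{\sigma^2}\eta.$$
Hence some pair satisfies (2.5) as well. This proves Claim 1.

Next we construct a reference orbit. Choose $\bar\xi\in V$, a unit vector $e^*\in X^*$ and $R\in(0,1]$ with $\bar\xi+[0,R]e^*\subseteq V$. Given $k$, we use one of two schedules:
$$\lambda_j=1,\qquad h_j=(k+1)^{-2},\qquad t_0=0,\quad t_j-t_{j-1}=R\,\frac{k+2-j}{(k+1)^2};\tag{2.7}$$
$$\lambda_j=4^{j-k},\qquad h_j=4^{j-k-1},\qquad t_j=R\,2^{j-k-1}.\tag{2.8}$$
Here $\lambda_j$ and $h_j$ are defined for $1\le j\le k$, and $0\le t_0<\dots<t_{k+1}\le R$. Put $\mu_j=(t_j-t_{j-1})/\lambda_j$ for $1\le j\le k$, and $\mu_{k+1}=0$. Both schedules satisfy
$$\min\{t_j-t_{j-1},\ t_{j+1}-t_j,\ \mu_j-\mu_{j+1}\}\ge Rh_j,\qquad\lambda_j\ge h_j,\qquad h_j\le\tfrac14,\tag{2.9}$$
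and $h_{j+1}^2\le h_j\le h_{j+1}$ for $j<k$.

Let
$$\bar\xi_j=\bar\xi+t_je^*,\qquad\bar x_j=\nabla f^*(\bar\xi_j),\qquad\tau_j=\langle e^*,\bar x_j\rangle.$$
The numbers $\tau_j$ increase strictly, by (L1). Define affine functions by $\bar\ell_{k+1}=0$ and
$$\bar\ell_j(x)-\bar\ell_{j+1}(x)=(\mu_j-\mu_{j+1})\Big(\frac{\tau_j+\tau_{j+1}}2-\langle e^*,x\rangle\Big).\tag{2.10}$$
For $j\le k$, the gradient of $\bar\ell_j$ is $\bar a_j:=-\mu_je^*=(\bar\xi_{j-1}-\bar\xi_j)/\lambda_j$.

A *configuration* is a family of points $x_j^\pm\in\operatorname{int}\operatorname{dom}f$, $1\le j\le k$. We put $\xi_j^\pm=\nabla f(x_j^\pm)$, and complete the family by $\xi_0^\pm=\bar\xi_0$ and $x_{k+1}^\pm=\bar x_{k+1}$. We write
$$\Delta x_j=x_j^+-x_j^-,\qquad\Delta\xi_j=\xi_j^+-\xi_j^-,\qquad E_j=\langle\Delta\xi_j,\Delta x_j\rangle.$$
With $a_j^\pm=(\xi_{j-1}^\pm-\xi_j^\pm)/\lambda_j$ and $m_j=(x_j^++x_j^-)/2$, define
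$$\ell_j^\pm(x)=\bar\ell_j(x)+\langle a_j^\pm-\bar a_j,x-m_j\rangle\quad(1\le j\le k),\qquad\ell_{k+1}^\pm=0.\tag{2.11}$$
Thus $\ell_j^\pm$ has gradient $a_j^\pm$, and $\ell_j^+(m_j)=\ell_j^-(m_j)$.

The configuration is *ordered* if, for $1\le i\le k$, $1\le j\le k+1$ and all independent choices of the three signs,
$$(\ell_i^\pm-\ell_{i+1}^\pm)(x_j^\pm)\quad\text{is positive for }j\le i\text{ and negative for }j>i.\tag{2.12}$$
By (2.10), the reference configuration $x_j^\pm=\bar x_j$ is ordered.

**Claim 2:** *Suppose that an ordered configuration satisfies*
$$E_1\le2\lambda_1\varepsilon\qquad\text{and}\qquad E_j\le\langle\Delta\xi_{j-1},\Delta x_j\rangle\quad(2\le j\le k).\tag{2.13}$$
*Then $x_j^\pm$, $1\le j\le k$, are the iterates (1.1) of an $\varepsilon$-pair, started from $\bar\xi_0$.*

Define
$$\varphi^\pm=\max\{\ell_1^\pm,\ \ell_1^\mp-\varepsilon,\ \ell_2^+,\ \ell_2^-,\ \dots,\ \ell_k^+,\ \ell_k^-,\ 0\}.\tag{2.14}$$
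Clearly $|\varphi^+-\varphi^-|\le\varepsilon$. By (2.12), at the points $x_j^\pm$ both functions $\ell_j^+$ and $\ell_j^-$ exceed all the functions $\ell_i^\pm$ with $i\ne j$. In particular, $\varphi^+$ and $\varphi^-$ attain their minimum $0$ at $\bar x_{k+1}\in\nabla f^*(V)$.

For $j\le k$, we also have
$$(\ell_j^+-\ell_j^-)(x_j^+)=(\ell_j^--\ell_j^+)(x_j^-)=\frac{\langle\Delta\xi_{j-1},\Delta x_j\rangle-E_j}{2\lambda_j}.$$
By (2.13), this number is nonnegative for $j\ge2$ and at least $-\varepsilon$ for $j=1$. Hence $\ell_j^+$ is an affine minorant of $\varphi^+$ that is exact at $x_j^+$, and similarly for the other sign. Therefore $a_j^\pm\in\partial\varphi^\pm(x_j^\pm)$, which is (1.2). This proves Claim 2.

For a configuration, let $y_j^\pm$ stand for $x_j^\pm$ in case (P) and for $\xi_j^\pm$ in case (D).

**Claim 3:** *Suppose that the ball $B_j\subseteq Y$ is $\eta_j$-flexible for $1\le j\le k$, and that every configuration with $y_j^\pm\in B_j$ is ordered. Put $\eta_0=1$ and*
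$$\Pi=\lambda_1^{\theta^{k-1}/2}\prod_{j=1}^k(\eta_{j-1}\eta_j^2)^{\theta^{k-j}}.$$
*Then, for every $\varepsilon\in(0,1]$, one of these configurations satisfies (2.13) and*
$$\|\Delta x_k\|\ge\eta_k\,\Pi\,\varepsilon^{\alpha_k}.\tag{2.15}$$

Define
$$\sigma_1=\eta_1^2\sqrt{\lambda_1\varepsilon},\qquad\sigma_j=\eta_{j-1}\eta_j^2\sigma_{j-1}^\theta\quad(j\ge2).$$
Then $\sigma_j\le\eta_j$ and $\sigma_k=\Pi\varepsilon^{\theta^{k-1}/2}$. We choose $y_j^\pm\in B_j$ satisfying (2.4)–(2.6) with $\sigma=\sigma_j$, $\eta=\eta_j$ and a unit vector $w=w_j$ specified below. Whatever the $w_j$ are, we get $E_j\le\sigma_j^2/\eta_j$. In particular $E_1\le\lambda_1\varepsilon$.

*Case (D).* We choose the pairs in increasing order of $j$, with $w_1$ arbitrary and $w_j=\Delta\xi_{j-1}/\|\Delta\xi_{j-1}\|_*$. Then
$$\langle\Delta\xi_{j-1},\Delta x_j\rangle=\|\Delta\xi_{j-1}\|_*\,\sigma_j\ge\eta_{j-1}\sigma_{j-1}^\theta\sigma_j=\sigma_j^2/\eta_j^2\ge E_j.$$
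By (2.4), $\|\Delta x_k\|\ge\sigma_k$, which implies (2.15).

*Case (P).* We choose the pairs in decreasing order of $j$, with $w_k$ arbitrary and $w_{j-1}=\Delta x_j/\|\Delta x_j\|$. Since $1/\theta=2-2/q\ge1$, we have $\sigma_j^{2-2/q}\le\eta_j^2\sigma_{j-1}$. Hence
$$\langle\Delta\xi_{j-1},\Delta x_j\rangle=\sigma_{j-1}\|\Delta x_j\|\ge\eta_j\sigma_{j-1}\sigma_j^{2/q}\ge\sigma_j^2/\eta_j\ge E_j.$$
By (2.6), $\|\Delta x_k\|\ge\eta_k\sigma_k^{2/q}$. This implies (2.15), because $\Pi\le1$ and $2/q\le1$. Claim 3 is proved.

It remains to find the balls $B_j$.

*Proof of (i).* We use the schedule (2.7). The finitely many expressions in (2.12) are affine combinations of pairings between the vectors $x_j^\pm$, the vectors $\xi_i^\pm$ and fixed vectors. By (L2), they depend continuously on $(x_j^\pm)$ in norm, and also continuously on $(\xi_j^\pm)$ in norm. So the ordered configurations form an open set in each of these two parametrizations.

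Perturb the reference configuration in the variables $\nabla g(y_j^\pm)$, keeping $y_j^+=y_j^-$. By (L3), we obtain an ordered configuration $y_j^\pm=\bar y_j$ such that $g^*$ is Fréchet differentiable at each $\nabla g(\bar y_j)$. By (L4), $\nu_g(\bar y_j,t)>0$ for all $t>0$.

Now use openness in the variables $y_j^\pm$. For small $\rho$, the balls $B_j=B(\bar y_j,\rho)$ lie in $\operatorname{int}\operatorname{dom}g$, the gradient $\nabla g$ is bounded on them, and every configuration with $y_j^\pm\in B_j$ is ordered. By Claim 1 these balls are flexible, with constants independent of $\varepsilon$. Claims 2 and 3 give (2.2).

*Proof of (ii).* By (H), the mapping $\nabla f:U\to\nabla f(U)$ and its inverse both have the modulus of continuity $t\mapsto(t/\kappa)^{1/(b-1)}$. We may therefore shrink $U$ to an open ball. Let $L\ge2$ bound the diameters of $U$ and $\nabla f(U)$, and let $\bar\xi$ be the image of the center of $U$. Take $R$ so small that, for all $t\in[0,R]$,
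$$B(\bar\xi+te^*,R)\subseteq\nabla f(U)\qquad\text{and}\qquad B(\nabla f^*(\bar\xi+te^*),R)\subseteq U.$$
None of these choices depends on $k$. For either schedule, (H) and (2.9) yield
$$\min\{\tau_j-\tau_{j-1},\ \tau_{j+1}-\tau_j\}\ge\kappa(Rh_j)^{b-1}.\tag{2.16}$$

Choose $N\ge1$ so large that, for all $h\in(0,1/4]$,
$$h^N\le R\qquad\text{and}\qquad\delta(h):=(h^N/\kappa)^{1/(b-1)}<\frac{\kappa h}{16L}(Rh^2)^b.\tag{2.17}$$
Let $\bar y_j$ be $\bar x_j$ in case (P) and $\bar\xi_j$ in case (D), and put $B_j=B(\bar y_j,h_j^N)$. If $y_j^\pm\in B_j$, then both $\|x_j^\pm-\bar x_j\|$ and $\|\xi_j^\pm-\bar\xi_j\|_*$ are at most $\delta(h_j)$.

We check that every such configuration is ordered. By (2.16) and (2.17), the number $\langle e^*,x_j^\pm\rangle$ differs from $\tau_j$ by at most a quarter of each adjacent gap. So, by (2.9) and (2.10), the number $(\bar\ell_i-\bar\ell_{i+1})(x_j^\pm)$ has the sign required in (2.12), and its absolute value is at least
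$$(\mu_i-\mu_{i+1})\frac{\tau_{i+1}-\tau_i}4\ge\frac\kappa4(Rh_i)^b.$$
On the other hand, (2.11) and (2.17) show that, on $U$,
$$|\ell_i^\pm-\bar\ell_i|\le\frac{2L\,\delta(h_i)}{h_i}<\frac\kappa8(Rh_i^2)^b.$$
Since $h_i^2\le h_i$ and $h_{i+1}^2\le h_i$, the errors in $\ell_i^\pm$ and $\ell_{i+1}^\pm$ together cannot change the sign. Thus (2.12) holds.

Integrating (H) along segments gives $\nu_g(\bar y_j,h_j^N/2)\ge\kappa(h_j^N/2)^b/b$. By Claim 1, the ball $B_j$ is $\eta_j$-flexible with $\eta_j\ge h_j^{N'}$, where $N'$ is independent of $j$ and $k$. Using $h_{j-1}\ge h_j^2$ and $\lambda_1\ge h_1$, we obtain
$$\eta_k\Pi\ge\prod_{j=1}^kh_j^{(5N'+1)\theta^{k-j}}.$$
Here $\theta<1$, because $q>2$. For the schedule (2.7), the product is at least $(k+1)^{-2(5N'+1)/(1-\theta)}$. For the schedule (2.8), it is at least $4^{-(5N'+1)/(1-\theta)^2}$. Claims 2 and 3 now give (2.3). □

## 3. Consequences of the instability theorem

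We first show that Theorem 1 is sharp on $L^p$. In Corollaries 1–3 we let $1<p<\infty$, $p\ne2$, and
$$r=\max\{p,2\},\qquad\theta=\min\{p'/2,\ 2/p'\},\qquad\alpha_k=\theta^{k-1}/r.$$

**Corollary 1.** *Let $X$ be an infinite-dimensional $L^p$ space.*

*(i) Every Legendre function on $X$ satisfies (2.2).*

*(ii) Let $f=\frac1s\|\cdot\|^s$ with $\min\{p,2\}\le s\le\max\{p,2\}$, and let $V$ be bounded. Then there is $C\geq1$ such that, for all $k\ge1$ and $\varepsilon\in(0,1]$,*
$$(k+1)^{-C}\varepsilon^{\alpha_k}\le\omega_k(\varepsilon)\le C\varepsilon^{\alpha_k},\qquad C^{-1}\varepsilon^{\alpha_k}\le\Omega_k(\varepsilon)\le C\varepsilon^{\alpha_k}.\tag{3.1}$$

**Proof.** Disjointly supported functions span copies of $\ell_p^n$ in $X$ and of $\ell_{p'}^n$ in $X^*$. So (P) holds with $q=p$ if $p>2$, and (D) holds with $q=p'$ if $p<2$. This gives (i).

For (ii), recall that the modulus of convexity of $L^p$ satisfies $\delta_X(t)\ge c_pt^r$ (see [13]). The inequality of Xu and Roach [19] states that, for some $K>0$,
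$$E(x,y)\ge KM^s\,\delta_X\Big(\frac{\|x-y\|}{2M}\Big),\qquad M=\max\{\|x\|,\|y\|\}>0.$$
Put $r_*=\max\{p',2\}$, and note that $s\le r$, $s'\le r_*$ and $\theta=r'/r_*$. Applying the inequality to $f$ and to $f^*$, we obtain, on each bounded set,
$$\|x-y\|\le C_1E(x,y)^{1/r},\qquad\|\nabla f(x)-\nabla f(y)\|_*\le C_1E(x,y)^{1/r_*}.\tag{3.2}$$
Hence (H) holds, and the lower bounds in (3.1) follow from Theorem 1(ii).

The upper bounds come from iterating the usual one-step estimate. If $z$ minimizes $\varphi$, then the convexity of $f^*$ and (1.2) give
$$W^f(\xi_{j-1},z)-W^f(\xi_j,z)\ge\langle\xi_{j-1}-\xi_j,x_j-z\rangle\ge\lambda_j\big(\varphi(x_j)-\varphi(z)\big)\ge0.\tag{3.3}$$
Thus all the orbits entering the definition of $\Omega_k$ stay in one bounded set, on which we use (3.2).

Now take the two orbits of an $\varepsilon$-pair. Adding the subgradient inequalities of $\varphi^+$ at $x_j^+$ and of $\varphi^-$ at $x_j^-$, we get
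$$E_j\le2\varepsilon+\langle\Delta\xi_{j-1},\Delta x_j\rangle,\qquad\Delta\xi_0=0.\tag{3.4}$$
By (3.2), $E_j\le2\varepsilon+C_1^2E_{j-1}^{1/r_*}E_j^{1/r}$. Therefore
$$E_j\le\max\{4\varepsilon,\ (2C_1^2)^{r'}E_{j-1}^\theta\}.$$
Choose $C_2\ge4$ with $C_2^{1-\theta}\ge(2C_1^2)^{r'}$. By induction, $E_j\le C_2\varepsilon^{\theta^{j-1}}$. One more use of (3.2) completes the proof. □

For $f=\frac12\|\cdot\|^2$ on a Hilbert space, (3.4) gives $E_j\le E_{j-1}+4\varepsilon$. A deviation of fixed size then requires at least a constant times $1/\varepsilon$ steps. Solving (3.1) for $k$ shows how different $L^p$ is.

**Corollary 2.** *Under the hypotheses of Corollary 1(ii), put*
$$k(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log(1/\theta)}.$$
*For each sufficiently small fixed $\delta>0$, the least $k$ with $\Omega_k(\varepsilon)\ge\delta$ is $k(\varepsilon)+O(1)$ as $\varepsilon\to0$. With unit step sizes, there is $C$ such that $\omega_k(\varepsilon)\ge(\log\log(1/\varepsilon))^{-C}$ for $k=1+\lceil k(\varepsilon)\rceil$ and all small $\varepsilon$.*

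**Remark 1.** The loss of a power of $k$ in (3.1) cannot be avoided. With unit steps, (1.2) gives $E(x_j,x_{j+1})\le\varphi(x_j)-\varphi(x_{j+1})$. Summing (3.3) then gives $\varphi(x_j)-\varphi(z)=O(1/j)$, as in [9]. Hence $\|x_{j+1}-x_j\|=O(j^{-1/r})$. Choose $\varepsilon$ with $\varepsilon^{\alpha_k}=1/2$, and let $m=\lceil k^{1/(2r)}\rceil$. For large $k$,
$$\omega_k(\varepsilon)\le\omega_{k-m}(\varepsilon)+O(mk^{-1/r})\le C\,2^{-\theta^{-m}}+O(mk^{-1/r})=O(k^{-1/(2r)}).$$

For the function $\frac1p\|\cdot\|^p$, three dimensions suffice. It is also enough to perturb the starting point.

**Corollary 3.** *Let $X=\ell_p^3$ and $f=\frac1p\|\cdot\|^p$, and let $V$ be a bounded open set containing $0$. Then (3.1) holds. Moreover, in this setting and in that of Corollary 1(ii), there is $C$ with the following property. For all $k\ge1$ and $\delta\in(0,1]$ there are a continuous convex function $\varphi$, minimized at a point of $\nabla f^*(V)$, and points $x,y\in\nabla f^*(V)$, such that $T=\mathrm{Prox}^f_\varphi\circ\nabla f$ satisfies*
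$$\|x-y\|\le C\delta\qquad\text{and}\qquad\|T^kx-T^ky\|\ge(k+1)^{-C}\delta^{\theta^k}.$$

**Proof.** The upper bounds did not use the dimension. For the lower bounds, we follow the proof of Theorem 1(ii) with $\bar\xi=0$ and with $e^*$ the third coordinate vector. We use case (P) if $p>2$ and case (D) if $p<2$. Then $Y=\ell_q^3$ and $g=\frac1q\|\cdot\|^q$, with $q>2$, and all the centers $\bar y_j$ lie on the nonnegative third axis. Only Claim 1 needs a substitute. We show that, for such a center $\bar y$ and for $\rho\le1/2$, the ball $B(\bar y,\rho)$ is $\eta$-flexible with
$$\eta=\beta\rho/12,\qquad\beta=(\rho/4)^{q-2}.$$

Let $\chi(a)=|a|^{q-2}a$. Given $w$ and $\sigma\le\eta$, choose coordinates $i$ and $l$ with $|w(i)|\ge1/3$ and $l\in\{1,2\}\setminus\{i\}$. The points $y^\pm$ will agree with $\bar y$ in the remaining coordinate. Put $y^-(l)=0$ and $y^+(l)=a=\pm\frac\rho2\sigma^{2/q}$, with the sign chosen so that $0\le\chi(a)w(l)\le\sigma$.

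On the interval $I=\bar y(i)+[\rho/4,\rho/2]$ we have $\chi'\ge\beta$, so $\chi(I)$ has length at least $3\sigma$. Hence there are $y^\pm(i)\in I$ with
$$\big[\chi(y^+(i))-\chi(y^-(i))\big]w(i)=\sigma-\chi(a)w(l).$$
Then $y^\pm\in B(\bar y,\rho)$, and (2.4) and (2.6) hold. The left-hand side of (2.5) is at most $9\sigma^2/\beta+|a|^q\le\sigma^2/\eta$. Thus $\eta_j$ is again bounded below by a fixed power of $h_j$, and (3.1) follows.

For the last assertion, perform the construction with $k+1$ unit steps and $\varepsilon=\delta^r$. Take $\varphi=\varphi^+$, $x=x_1^+$ and $y=x_1^-$. Since $E_1\le2\varepsilon$, (3.2) gives $\|x-y\|\le C\delta$. For $j\ge2$, the proof of Claim 2 shows that $a_j^+\in\partial\varphi(x_j^+)$ and $a_j^-\in\partial\varphi(x_j^-)$. So $T^kx-T^ky=\Delta x_{k+1}$, and the required bound follows from $\varepsilon^{\alpha_{k+1}}=\delta^{\theta^k}$. □

For an infinite-dimensional Banach space $Z$, let $q(Z)\in[2,\infty]$ be the infimum of its cotypes. By the Maurey–Pisier theorem [14], $Z$ contains $\ell_{q(Z)}^n$ uniformly. Theorem 1(i) therefore has the following immediate consequence.

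**Corollary 4.** *Let $X$ be reflexive and infinite-dimensional.*

*(i) Suppose that, for some Legendre function $f$, some $V$ and some $\alpha>0$, one has $\omega_k(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$ for each fixed $k$. Then $q(X)=q(X^*)=2$.*

*(ii) If $q(X)=\infty$ or $q(X^*)=\infty$, then $\inf_{\varepsilon>0}\omega_2(\varepsilon)>0$ for every Legendre function $f$ and every $V$.*

**Remark 2.** By contrast, the qualitative one-step question of [8, Section 1.4] has an affirmative answer whenever the protoresolvents involved exist. A standard monotonicity argument suffices. Let monotone operators $A_n$ converge graphically to $A$, let $\xi_n\to\xi$, and suppose that
$$\xi_n\in\nabla f(x_n)+A_nx_n,\qquad\xi\in\nabla f(x)+Ax.$$
Put $\zeta=\nabla f(x)$, and choose $a_n\in A_nu_n$ with $(u_n,a_n)\to(x,\xi-\zeta)$. Then
$$f(x_n)-f(u_n)\le\langle\nabla f(x_n),x_n-u_n\rangle\le\langle\xi_n-a_n,x_n-u_n\rangle.$$
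Since $f(u_n)\to f(x)$ and $\xi_n-a_n\to\zeta$, we get $W^f(\zeta,x_n)\le o(1)(1+\|x_n\|)$. The function $W^f(\zeta,\cdot)$ grows at least linearly, because $f^*$ is bounded near $\zeta$. Hence $W^f(\zeta,x_n)\to0$. This function is weakly lower semicontinuous and vanishes only at $x$, so $x_n\to x$ weakly. The convergence is strong if $f$ is totally convex.
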